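# Universality of the stochastic Bessel equation and of Krylov halting times at the hard edge of chiral random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the three-term recursion generated by a single chiral random matrix and a Gaussian vector, followed through all of its $N$ steps, converges to the stochastic Bessel equation. The convergence is that of the summed coefficients and of the solutions. It holds for square matrices with independent, identically distributed, centred real entries with all moments finite. It also holds for chiral matrix models with any $\beta>0$ and any confining polynomial potential for which $\rho(0)>0$, without convexity and with any number of cuts. The spectral density enters only through a scale and a deterministic change of time. Consequently, in exact arithmetic, the halting times of MINRES and LSQR, and of conjugate gradients in the energy norm, are random fractions of $N$ whose laws are universal up to this change of time.

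---

Microscopic universality is usually a statement about the levels of a random matrix. For the chiral complex matrix model, Nishigaki [1] traced it to a differential equation. Near the origin, the recursion for the orthogonal polynomials becomes Bessel's equation once the degree $n=tN$ is traded for a variable $u(t)$ that absorbs the potential. The argument takes the recursion coefficients to vary smoothly. Its conclusion for the kernel was extended in ref. [2] and later obtained by Riemann–Hilbert methods [3].

Those polynomials belong to the ensemble. A single matrix, together with a vector, generates a recursion of its own, which is the one that Krylov solvers run when they invert the matrix. For Gaussian matrices it is built from independent variables [4], and its hard-edge limit is Bessel's equation with a white noise term [5,6]. Rider and Waters [7] extended this limit to matrix models with $\beta\geq1$ and a uniformly convex polynomial $V(z^2)$.

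For independent entries the lowest levels are universal [8], but the hard-edge limit of the recursion involves all $N$ steps. Operator limits at the soft edge [9] involve a vanishing fraction of them, and the universality theorems for solvers in refs. [10,11] cover a fixed or slowly growing number. After $tN$ steps, potential theory gives the error up to a factor $e^{o(N)}$ [12,13], which is too coarse to locate a halting time at fixed tolerance. Universality of halting times was proposed in ref. [14]. The floating-point experiments there did not find it for square matrices, where round-off dominates.

The problem can be formulated as follows. Let $H=CC^\dagger$ have eigenvalues $0<\lambda_1<\dots<\lambda_N$, and put $\zeta_j=N\sqrt{\lambda_j}$. Let $w_j>0$ be the squared components of a vector $b$ in the eigenbasis, and let $\omega=\sum_jw_j\delta_{\lambda_j}$. As in ref. [1], normalise the orthogonal polynomials $P_0,\dots,P_N$ of $\omega$ by $P_n(0)=1$, and put $h_n=\int P_n^2\,d\omega$. For $n<N$,

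$$
\lambda P_n=-q_n(P_{n+1}-P_n)+q_{n-1}\frac{h_n}{h_{n-1}}(P_n-P_{n-1}),\qquad q_n>0, \tag{1}
$$

the last term being absent for $n=0$. Dividing by $h_n$ and summing gives

$$
P_{n+1}-P_n=-N^2\lambda\,\ell_n\sum_{k\leq n}m_kP_k,\qquad m_n=\frac1{h_n},\quad \ell_n=\frac{h_n}{N^2q_n}. \tag{2}
$$

The recursion is thus encoded in the sums $M_n=\sum_{k<n}m_k$ and $S_n=\sum_{k<n}\ell_k$. Do they have a limit that is independent of the ensemble? We consider two families.

**(I)** $C$ is $N\times N$. The entries of $\sqrt N\,C$ are independent copies of a fixed real random variable with mean zero, variance one and all moments finite. Random signs are allowed. The vector $b$ is standard Gaussian and independent of $C$. In this case we set $\beta=1$ and $a=0$.

**(II)** For $\beta>0$, $a\geq0$ and a nonconstant real polynomial $V$ with positive leading coefficient, the eigenvalues have density proportional to

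$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta(a+1)/2-1}e^{-\beta NV(\lambda_i)/2}. \tag{3}
$$

The $w_j$ are independent Gamma variables of shape $\beta/2$ and mean one, independent of the eigenvalues. For $\beta=2$ and $a=0$ this is the model of ref. [1] with a complex Gaussian $b$.

We shall answer the question affirmatively for (I), and for (II) whenever $\rho(0)>0$. The proof runs from the levels to the recursion. Continuity of the inverse spectral map, which was used for deterministic universality limits in ref. [15], identifies the curve traced by $(M_n,S_n)$. The main work is to find the step at which each point of that curve is reached.

&nbsp;

We first define the change of time. Let $\rho$ be an even, bounded, compactly supported probability density, continuous and positive at the origin. It will be the limiting density of $\pm\sqrt{\lambda_j}$. Let $\mu$ be its image under $z\mapsto z^2$.

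Let $\nu_t$ minimise the energy $I(\nu)=-\iint\log|x-y|\,d\nu\,d\nu$ among measures $0\leq\nu\leq\mu$ of mass $t$. The energy is weakly continuous on $\{0\leq\nu\leq\mu\}$ and strictly convex at fixed mass, so $\nu_t$ is unique and weakly continuous in $t$. Put $\mu_s=\mu-\nu_{1-s}$ and

$$
u(s)=\lim_{\kappa\downarrow0}\frac1{2\kappa}\int\log\Big(1+\frac{\kappa^2}{\lambda}\Big)d\mu_s(\lambda),\qquad
\tau(t)=2\log\frac{u(1)}{u(1-t)}. \tag{4}
$$

Thus $u(0)=0$ and $u_1:=u(1)=\pi\rho(0)$. The value $\tau=\infty$ is allowed.

Let $\zeta^\beta_1<\zeta^\beta_2<\dots$ be the positive limit in law of the $\zeta_j$ for (3) with $V(\lambda)=\lambda$ [6]. Let $w_j^\beta$ be independent Gamma weights as in (II). For a standard Brownian motion $B$, put

$$
\mathsf M(\tau)=\int_0^\tau e^{ar-2B_r/\sqrt\beta}\,dr,\qquad
\mathsf S(\tau)=\int_0^\tau e^{-(a+1)r+2B_r/\sqrt\beta}\,dr. \tag{5}
$$

Almost surely $\mathsf M(\infty)=\infty$ and $\mathsf S(\infty)<\infty$.

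Set $\zeta_0=0$. We call an ensemble *regular* if there are constants $0<\alpha<1$, $A$ and $L$ such that the following bounds hold simultaneously, with probability tending to one as $N\to\infty$ and then $K\to\infty$:

$$
\big|\#\{j\geq1:\zeta_j\leq\zeta\}-N\mu([0,\zeta^2/N^2])\big|\leq K(1+\zeta)^\alpha\qquad(\zeta\geq0), \tag{6}
$$

$$
\lambda_N\leq L,\qquad \zeta_j-\zeta_{j-1}\geq\frac1{Kj^A},\qquad \frac1{Kj^A}\leq w_j\leq Kj^\alpha\qquad(1\leq j\leq N). \tag{7}
$$

**Theorem 1.** *Consider any regular ensemble for which $u$ exists and is continuous on $[0,1]$. The following are equivalent.*

*(i) The sequence $(u_1\zeta_j,w_j)_{j\geq1}$ converges to $(\zeta_j^\beta,w_j^\beta)_{j\geq1}$ in finite-dimensional distributions.*

*(ii) In law, uniformly for $t\in[0,1]$, with the first coordinate in the compact space $[0,\infty]$,*

$$
\big(M_{\lfloor tN\rfloor},\,S_{\lfloor tN\rfloor}\big)\longrightarrow\big(\mathsf M(\tau(t)),\,u_1^2\,\mathsf S(\tau(t))\big). \tag{8}
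$$

*When they hold and $u(1-t)>0$, we also have $P_{\lfloor tN\rfloor}(x/N^2)\to\varphi(\tau(t))$, jointly with (8) and locally uniformly in $x\in\mathbb C$, where*

$$
d\varphi=\psi\,d\mathsf S,\qquad d\psi=-u_1^2\,x\,\varphi\,d\mathsf M,\qquad\varphi(0)=1,\quad\psi(0)=0. \tag{9}
$$

Eliminating $\varphi$ gives the eigenvalue equation of the stochastic Bessel operator of ref. [6]. If $a=0$ and $B$ is set to zero, the substitution $u=u_1e^{-\tau/2}$ turns it into $(u^{-1}\partial_u\,u\,\partial_u+4x)\psi=0$, the equation of ref. [1].

**Theorem 2.** *The ensembles (I), and the ensembles (II) with $\rho(0)>0$, satisfy the hypotheses of Theorem 1 and condition (i). Hence (8) and (9) hold for them. In case (I), $u(s)=\sqrt s$. In case (II), $\mu_s$ is the equilibrium measure of mass $s$ in the potential $V$, and*

$$
u(s)^2=\int V'\,d\mu_s. \tag{10}
$$

&nbsp;

We prove Theorem 1 first. The proof uses the regularity of (II) for $V(\lambda)=\lambda$, which is established independently further on.

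*The recursion as a string.* A Krein string is a nondecreasing, right-continuous mass function $\mathfrak m:[0,\infty)\to[0,\infty]$. Its characteristic function is

$$
f(\kappa)=\int_{\{\mathfrak m<\infty\}}\frac{dy}{\phi(y)^2},\qquad
\phi(y)=1+\kappa^2\int_{[0,y]}(y-y')\,\phi(y')\,d\mathfrak m(y'). \tag{11}
$$

We use two classical facts [16]. Every finite, nonzero function $\int_{[0,\infty)}d\sigma(x)/(x+\kappa^2)$, with $\sigma$ a positive measure, is the characteristic function of exactly one string. Characteristic functions converge to $f$ for all $\kappa>0$ if and only if the mass functions converge to $\mathfrak m$ at its continuity points.

Let $\mathfrak m_N$ have the masses $m_n$ at the points $S_n$, $0\leq n<N$, and be infinite from $S_N$ on. By (2), $\phi_n:=\phi(S_n)=P_n(-\kappa^2/N^2)$. Put $f_n=\int P_n\,d\omega/(N^2\lambda+\kappa^2)$. Eq. (2) and orthogonality give

$$
f_{n+1}-f_n=-\ell_n\Big(1-\kappa^2\sum_{k\leq n}m_kf_k\Big),
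$$

and hence $f_n\phi_{n+1}-f_{n+1}\phi_n=\ell_n$. Since $f_N=0$, the characteristic function of $\mathfrak m_N$ is

$$
\sum_{n<N}\frac{\ell_n}{\phi_n\phi_{n+1}}=f_0=\sum_j\frac{w_j}{\zeta_j^2+\kappa^2}. \tag{12}
$$

At $\kappa=0$ this equals $S_N$.

For $V(\lambda)=\lambda$, the bidiagonal model [4] says that the variables $q_n$ and $q_nh_{n+1}/h_n$ are all independent, with laws

$$
q_n\sim\frac{\chi^2_{\beta(N+a-n)}}{\beta N},\qquad q_n\frac{h_{n+1}}{h_n}\sim\frac{\chi^2_{\beta(N-1-n)}}{\beta N}.
$$

To leading order, $\log(h_{n+1}/h_n)$ has mean $-(a+1)/(N-n)$ and variance $4/(\beta(N-n))$. Also $h_0/N\to1$. With $\tau=-\log(1-t)$, the invariance principle gives, locally uniformly for $t<1$,

$$
q_{\lfloor tN\rfloor}\to e^{-\tau},\qquad\log\frac{h_{\lfloor tN\rfloor}}N\to-(a+1)\tau+\frac{2B_\tau}{\sqrt\beta}.
$$

Summing the $m_n$ and $\ell_n$ shows that the Gaussian strings converge in law to the string $\mathfrak m(\mathsf S(\tau))=\mathsf M(\tau)$.

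Now assume (i). By Skorokhod's theorem, every subsequence has a further subsequence along which we may take the convergence in (i) to be almost sure, with (6) and (7) holding eventually for one finite $K$. We argue on a fixed realisation, and implied constants may depend on $K$. Eqs. (6), (7) and the assumptions on $\rho$ give

$$
j\lesssim\zeta_j\lesssim j. \tag{13}
$$

The terms of (12) are therefore $O(j^{\alpha-2})$, so (12) converges for every $\kappa\geq0$. Hence the strings converge. The same reasoning applies to the Gaussian ensemble, which identifies the law of the limit. Dividing the $\zeta_j$ by $u_1$ multiplies lengths by $u_1^2$, so the limit is

$$
\mathfrak m\big(u_1^2\mathsf S(\tau)\big)=\mathsf M(\tau),\qquad\text{and}\qquad S_N\to u_1^2\mathsf S(\infty).
$$

For finite $\tau$, let $n(\tau)$ be the first $n$ with $S_n\geq u_1^2\mathsf S(\tau)$. The limiting mass function is continuous and strictly increasing where it is finite. Therefore

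$$
S_{n(\tau)}\to u_1^2\mathsf S(\tau),\qquad M_{n(\tau)},\ M_{n(\tau)+1}\to\mathsf M(\tau). \tag{14}
$$

To determine $n(\tau)/N$ we need two lemmata. The first is a form of Rakhmanov's theorem [12], whose short proof we include.

**Lemma 1.** *Assume (6) and (7). If $n/N\to t$ and $\kappa>0$, then*

$$
\frac1N\log P_n(-\kappa^2)\to\int\log\Big(1+\frac{\kappa^2}\lambda\Big)d\nu_t,\qquad
\frac1N\sum_{k<n}\log q_k\to\int\log\lambda\,d\nu_t.
$$

*Proof.* Heine's formula reads

$$
P_n(x)=\sum_{|J|=n}p_J\prod_{j\in J}\Big(1-\frac x{\lambda_j}\Big),\qquad
p_J\propto\prod_{\substack{i,j\in J\\ i<j}}(\lambda_i-\lambda_j)^2\prod_{j\in J}\lambda_jw_j,\qquad\sum_Jp_J=1.
$$

An interval of length $r$ contains $O(Nr+N^\alpha)$ of the points $\sqrt{\lambda_j}$. These points are separated from each other and from zero by a fixed power of $1/N$. Hence $\log|x-y|$, off the diagonal, and $\log x$ are uniformly integrable for the measures $\epsilon_J=N^{-1}\sum_{j\in J}\delta_{\lambda_j}$.

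If $\epsilon_J\to\nu$, the unnormalised weight of $J$ is therefore $\exp(-N^2I(\nu)+o(N^2))$. The possible limits are exactly the measures $0\leq\nu\leq\mu$ of mass $t$, and there are at most $2^N$ sets. So the sets with $\epsilon_J$ outside a given neighbourhood of $\nu_t$ have total probability at most $e^{-cN^2}$.

The products $\prod_J(1+\kappa^2/\lambda_j)$ and $\prod_J\lambda_j^{-1}$ are $e^{O(N\log N)}$, so those sets are negligible in their averages. This proves both limits, because the leading coefficient of $P_n$ is $(-1)^n/\prod_{k<n}q_k$. ∎

By (2), $P_n(-\kappa^2)$ increases with $n$. Lemma 1 thus shows that $u$ is nondecreasing.

We also need the variational condition for $\nu_t$, $0<t<1$. The potential $U_t(x)=\int\log|x-y|\,d\nu_t(y)$ is continuous. Moving a little mass from near $x\in\operatorname{supp}\nu_t$ to near $y\in\operatorname{supp}\mu_{1-t}$ cannot lower the energy, so $U_t(y)\leq U_t(x)$. Moreover $U_t$ is harmonic off $\operatorname{supp}\nu_t$ and tends to $+\infty$ at infinity, so it attains its minimum on that support. Hence

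$$
U_t\ \text{attains its global minimum at every point of }\operatorname{supp}\mu_{1-t}. \tag{15}
$$

The next lemma converts this macroscopic fact into a bound with no loss in $N$.

**Lemma 2.** *Assume (6) and (7). If $0\leq t<t'$ and $u(1-t')>0$, then $M_{\lfloor tN\rfloor+1}$ is bounded as $N\to\infty$.*

*Proof.* By the Christoffel formula, $M_{n+1}$ is the maximum of $p(0)^2/\int p^2d\omega$ over polynomials of degree at most $n$. We bound $p(0)$ by interpolation.

Put $s=1-t'$. Since $u(s)>0$, the origin lies in $\operatorname{supp}\mu_s$, and (15) gives

$$
\int\log|1-x/\lambda|\,d(\mu-\mu_s)(\lambda)=U_{t'}(x)-U_{t'}(0)\geq0. \tag{16}
$$

Choose $\xi_k$ with $N\mu_s([0,\xi_k])=k$ for $1\leq k\leq sN$, and put $R(x)=\prod_k(1-x/\xi_k)$. We claim that, uniformly in $j$ and $N$,

$$
\frac{|R(\lambda_j)|}{\prod_{i\neq j}|1-\lambda_j/\lambda_i|}\leq\exp\big(O(j^\alpha\log2j)\big). \tag{17}
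$$

Work in the variable $\zeta=N\sqrt\lambda$, in which $N\mu$ and $N\mu_s$ have bounded densities. Take $\delta=cj^{-A}$, with $c$ so small that $\zeta_1\geq\delta$, $N\sqrt{\xi_1}\geq\delta$, and $|\zeta_i-\zeta_j|\geq\delta$ for $i\neq j$. Replace $\log|1-\zeta_j^2/\zeta^2|$ by

$$
F(\zeta)=\log(\zeta+\zeta_j)+\log\max(|\zeta-\zeta_j|,\delta)-2\log\max(\zeta,\delta).
$$

This changes the integrals against $N\mu$ and $N\mu_s$ by $O(\delta)$. It leaves the values at the $\zeta_i$, $i\neq j$, unchanged, and it does not decrease the values at the points $N\sqrt{\xi_k}$. Also $F(\zeta_j)=O(\log2j)$.

By (13), the variation of $F$ on $[0,2\zeta_j]$ is $O(\log 2j)$. Beyond that point, $|F'|\leq3\zeta_j^2/\zeta^3$. Thus

$$
\int_0^\infty(1+\zeta)^\alpha|F'(\zeta)|\,d\zeta\lesssim j^\alpha\log2j.
$$

Integration by parts and (6) show that $\sum_iF(\zeta_i)$ differs from $N\int F\,d\mu$ by $O(j^\alpha\log2j)$. The same holds for the $\xi_k$ and $\mu_s$, whose counting discrepancy is at most one. Together with (16), this proves (17).

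We remove the growth in (17) with a fast decreasing polynomial of a classical kind [17]. Fix $\alpha<\gamma<1$, write $\lambda=L\sin^2\theta$, and put

$$
Q(\lambda)=\prod_{k\geq1}\frac{\sin d_k\theta}{d_k\sin\theta},\qquad d_k=2\lfloor\varepsilon Nk^{-1/\gamma}\rfloor+1.
$$

This is a polynomial in $\lambda$ with $Q(0)=1$. For small $\varepsilon$ its degree is at most $(t'-t)N/2$. On $[0,L]$ every factor has modulus at most one, and those with $k\leq(\tfrac12\varepsilon N\sin\theta)^\gamma$ have modulus at most $1/2$. By (13), $|Q(\lambda_j)|\leq2e^{-cj^\gamma}$.

If $\deg p\leq tN$, then $pRQ$ has degree less than $N$. Lagrange interpolation gives

$$
p(0)=\sum_j\frac{p(\lambda_j)R(\lambda_j)Q(\lambda_j)}{\prod_{i\neq j}(1-\lambda_j/\lambda_i)}.
$$

By Cauchy–Schwarz, (7) and (17),

$$
p(0)^2\lesssim\int p^2d\omega\ \sum_{j\geq1}j^A\exp\big(O(j^\alpha\log2j)-2cj^\gamma\big).
$$

The series converges because $\gamma>\alpha$. ∎

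*The clock.* We now show that, for every finite $\tau$,

$$
u\big(1-n(\tau)/N\big)\to u_1e^{-\tau/2}. \tag{18}
$$

Pass to a subsequence along which $n(\tau)/N\to t_\tau$ for all rational $\tau$ and for the given one. Take two such values $\tau<\tau'$, and write $n=n(\tau)$, $n'=n(\tau')$. Let $\Delta$ denote increments between them.

For fixed $\kappa>0$, put $\phi_k=P_k(-\kappa^2)$ and $\chi_k=N\kappa\sum_{i<k}m_i\phi_i$. A step of (2) consists of the flow $d\chi=N\kappa\,\phi\,dM$ followed by the flow $d\phi=N\kappa\,\chi\,dS$. For $r>0$, the quantity $\Phi=r\phi^2+\chi^2/r$ satisfies $2\phi\chi\leq\Phi$, and therefore

$$
d\log\Phi\leq N\kappa\,(r\,dS+dM/r).
$$

Since $\chi_n\leq N\kappa M_n\phi_n$, it follows that

$$
\frac2N\log\frac{\phi_{n'}}{\phi_n}\leq\kappa\,(r\,\Delta S+\Delta M/r)+o(1).
$$

Let $N\to\infty$, using Lemma 1 and (14). Optimise over $r$, divide by $\kappa$ and let $\kappa\downarrow0$. The result is

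$$
2\big[u(1-t_\tau)-u(1-t_{\tau'})\big]\leq u_1\sqrt{\Delta\mathsf M\,\Delta\mathsf S}.
$$

Add this inequality over finer and finer partitions of $[\tau,\tau']$. The noise cancels in $\mathsf M'\mathsf S'=e^{-\tau}$, so the right side tends to $2u_1(e^{-\tau/2}-e^{-\tau'/2})$. Hence

$$
d(\tau)=u(1-t_\tau)-u_1e^{-\tau/2}
$$

is nondecreasing, and $d(0)=0$.

Let $t_\infty=\sup_\tau t_\tau$. If $u(1-t_\infty)>0$, continuity of $u$ lets us apply Lemma 2 with some $t>t_\infty$. By (14), $\mathsf M$ would then be bounded, which is false. So $u(1-t_\infty)=0$, and $d(\tau)\to0$ as $\tau\to\infty$. A nondecreasing function that vanishes at both ends is zero. This proves (18).

Now let $n/N\to t$. By (18) and the monotonicity of $u$, eventually $n\geq n(\tau')$ for each $\tau'<\tau(t)$, and $n\leq n(\tau'')$ for each finite $\tau''>\tau(t)$. Eq. (14) and the convergence of $S_N$ give the limit (8) along every such sequence. Since the limit is continuous, the convergence is uniform.

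The mass functions converge uniformly on compact subsets of $[0,u_1^2\mathsf S(\infty))$. The Volterra series for (11) therefore converges term by term, with a uniform factorial bound. This gives (9).

Conversely, assume (ii). Since $\tau(t)$ sweeps out $[0,\infty]$, the strings converge in law, and so do the functions (12). By regularity the sequences $(\zeta_j,w_j)$ are tight, and every subsequential limit has distinct points and positive weights. It is then determined by the poles and residues of the limit of (12). This gives (i) and completes the proof of Theorem 1.

&nbsp;

We turn to Theorem 2, beginning with the matrix models.

*The equilibrium measures.* Here $\mu$ minimises $I(\nu)+\int V\,d\nu$ among probability measures on $[0,\infty)$. An equilibrium measure of any given mass has compact support. It is characterised by the condition that $V(x)-2\int\log|x-y|\,d\nu(y)$ attains its minimum over $[0,\infty)$ at each point of that support [18]. Adding $2U_{1-s}$ to this function for $\mu$, and using (15), shows that $\mu_s$ is the equilibrium measure of mass $s$.

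Varying it along the vector field $\lambda/(\lambda-z^2)$ gives

$$
g_s^2+zV'(z^2)\,g_s+\Theta_s(z^2)=0, \tag{19}
$$

where

$$
g_s(z)=\int\frac{z\,d\mu_s(\lambda)}{\lambda-z^2},\qquad
\Theta_s(x)=\int\frac{\lambda V'(\lambda)-xV'(x)}{\lambda-x}\,d\mu_s(\lambda).
$$

The function $g=g_1$ is the Stieltjes transform of $\rho$, so (19) shows that $\rho$ is bounded and continuous. At $z=i\kappa$ it gives $\kappa\int d\mu_s/(\lambda+\kappa^2)\to\sqrt{\Theta_s(0)}$ as $\kappa\downarrow0$. Integration in $\kappa$ proves that $u$ exists and satisfies (10). In particular $u$ is continuous, and $u(s)=\sqrt s$ for $V(\lambda)=\lambda$.

Write $\Theta=\Theta_1$. Let $\hat\mu$ be the empirical eigenvalue measure, and let $\hat g$ and $\hat\Theta$ be the corresponding functions.

*Global bounds.* These follow the standard argument of ref. [19]. Condition on all eigenvalues but one. Use $|\lambda-\lambda_j|\leq(1+\lambda)(1+\lambda_j)$, and bound the conditional normalisation from below by Jensen's inequality on $[1,2]$. The conditional density is then at most $e^{-cN\lambda}$ for $\lambda\geq L$, with $L$ large. Hence $\lambda_N\leq L$ outside an exponentially small event, and the moments of $\hat\mu$ are bounded in every $L^p$.

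Let $E_0=I(\mu)+\int V\,d\mu$. Jensen's inequality with $\mu^{\otimes N}$ bounds the integral of (3) below by $\exp(-\beta N^2E_0/2-O(N))$. Next replace $-\log|x|$ by the smaller kernel $-\log|x+iN^{-2}|$, which changes the potential of $\mu$ by $O(1/N)$. The equilibrium condition gives

$$
-\frac1{N^2}\sum_{i\neq j}\log|\lambda_i-\lambda_j|+\int V\,d\hat\mu\ \geq\ E_0+\mathcal D-O\Big(\frac{\log N}N\Big),
$$

$$
\mathcal D=\int_0^\infty e^{-p/N^2}\Big|\int e^{ip\lambda}\,d(\hat\mu-\mu)\Big|^2\frac{dp}p.
$$

So $\mathcal D\lesssim N^{-1}\log N$ outside an exponentially small event. Apply Esseen's smoothing inequality with cutoff $p=N$. Use Cauchy–Schwarz on $[1/N,N]$, and the fact that $\mu$ gives mass $O(\sqrt r)$ to intervals of length $r$. We obtain

$$
\sup_x|(\hat\mu-\mu)([0,x])|\leq N^{-1/3} \tag{20}
$$

outside an exponentially small event. In particular $\|\hat\Theta(x)-\Theta(x)\|_2\lesssim N^{-1/3}$ for $|x|\leq1$, where $\|\cdot\|_2$ is the $L^2$ norm over the ensemble.

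*Counting near the origin.* Put $G(x)=\sum_i(\lambda_i-x)^{-1}$ for $x\notin[0,\infty)$. Integration by parts along $\lambda_i/(\lambda_i-x)$, which vanishes at the origin, gives the loop equation

$$
\mathbb E\,F\Big[xG^2+NxV'(x)G+N^2\hat\Theta(x)-\Big(a+1-\frac2\beta\Big)G-\Big(1-\frac2\beta\Big)xG'\Big]
=\frac2\beta\,\mathbb E\sum_i\frac{\lambda_i\,\partial_iF}{\lambda_i-x}. \tag{21}
$$

We use it for a moment estimate, in the manner of ref. [20]. Take $x=z^2$ with $\operatorname{Re}z\geq0$, $|z|\leq1$ and $\eta=\operatorname{Im}z\geq1/N$. Take $F=\bar D$, where

$$
D=\hat g^2+zV'(z^2)\,\hat g+\hat\Theta(z^2).
$$

The first three terms in the bracket add up to $N^2D$. For $\sigma_i=\sqrt{\lambda_i}$ we have $|\sigma_i+z|\geq\max(\sigma_i,|z|)$ and $\sum_i|\sigma_i-z|^{-2}\leq2N|\hat g|/\eta$. Therefore

$$
|G|+|xG'|\lesssim\frac{N|\hat g|}\eta,\qquad
\sum_i\Big|\frac{\lambda_i\partial_i\hat g}{\lambda_i-x}\Big|\lesssim\frac{|\hat g|}{\eta^2},\qquad
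\sum_i\Big|\frac{\lambda_i\partial_i\hat\Theta}{\lambda_i-x}\Big|\lesssim\frac Y\eta,
$$

where $Y$ is one plus a fixed, sufficiently high moment of $\hat\mu$. With $X=Y+|\hat g|$, eq. (21) gives

$$
\mathbb E|D|^2\lesssim\frac{\mathbb E\,|D|X}{N\eta}+\frac{\mathbb EX^2}{(N\eta)^2},
$$

so that $\|D\|_2\lesssim\|X\|_2/(N\eta)$. Since $|\hat g|^2\lesssim|D|+Y$, it follows that $\|X\|_2\lesssim1$.

Subtracting (19) gives

$$
(\hat g-g)\big(\hat g+g+zV'(z^2)\big)=D+\Theta-\hat\Theta.
$$

Because $\rho(0)>0$, the second factor has imaginary part bounded below for $|z|\leq z_0$, with $z_0$ small. There

$$
\|\hat g-g\|_2\lesssim(N\eta)^{-1}+N^{-1/3}.
$$

For $1/N\leq E\leq z_0/2$, let $\Gamma$ be the polygonal path from $iE$ through $E+iE$ to $E+i/N$. Pleijel's formula, which can be checked on a single atom, reads

$$
\hat\mu([0,E^2])=\frac2\pi\operatorname{Im}\int_\Gamma\hat g\,dz+O\big(|\hat g(E+i/N)|/N\big).
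$$

The same formula holds for $\mu$. Hence the discrepancy in (6) at $\zeta=NE$ has $L^2$ norm $O(\zeta^{2/3})$.

At $\zeta=k^6$, the discrepancy thus exceeds $Kk^5$ with probability $O(K^{-2}k^{-2})$. Sum over $k$ and use monotonicity between these points. For $\zeta$ of order $N$, use (20). This proves (6) with $\alpha=5/6$.

*The lowest levels.* That loop equations determine local statistics is the theme of ref. [21], where a hard-edge version is also announced. We give a short argument for the case we need. Put

$$
\Pi(y)=\prod_j\Big(1+\frac y{\zeta_j^2}\Big),\qquad F=\prod_{l=1}^k\Pi(y_l)^{-\beta/2},\qquad Z(y_1,\dots,y_k)=\mathbb EF.
$$

At $x=-y_1/N^2$, eq. (21) becomes

$$
y_1\partial_1^2Z+\Big(1-\frac{\beta(a+1)}2\Big)\partial_1Z+\frac\beta2\sum_{l>1}y_l\,\frac{(\partial_1-\partial_l)Z}{y_1-y_l}
=\frac{\beta^2}4\,\mathbb E\Big[\frac FN\sum_j\frac{V'(\lambda_j)\,\zeta_j^2}{\zeta_j^2+y_1}\Big], \tag{22}
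$$

where the derivatives now refer to the $y_l$. By (10) and (20), the right side is $\beta^2u_1^2Z/4+o(1)$, uniformly for bounded $y$.

Let $W$ be the difference between the functions $Z$ for the potentials $V$ and $u_1^2\lambda$. It is symmetric, bounded by one, continuous on $[0,\infty)^k$ and smooth inside. Setting a variable to zero lowers $k$, and $W(0)=0$.

Fix $\delta>0$, and suppose that $W-\delta\sum_ly_l$ has a positive maximum. It is attained where $\sum_ly_l\leq1/\delta$. After the vanishing coordinates are discarded, it is an interior maximum. There $\partial_lW=\delta$ for all $l$, and $\partial_1^2W\leq0$. The quotient in (22) vanishes if $y_l\neq y_1$, and equals $\frac12(\partial_1-\partial_l)^2W\leq0$ if $y_l=y_1$.

Eq. (22) therefore gives $W\leq O(\delta)+o(1)$ at that point. The same argument applies to $-W$. Letting $N\to\infty$ and then $\delta\to0$, we find that $W\to0$ pointwise.

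Thus the joint moments of the variables $\Pi(y)^{-\beta/2}\in[0,1]$ have the same limits as for the linear potential. By (6), the $\zeta_j$ are tight and the tails of $\sum_j\zeta_j^{-2}$ are uniformly small. So $1/\Pi$ passes to every subsequential limit. The limiting $\Pi$ is finite, as it is for the linear potential, and its zeros determine the points. This proves (i).

*Gaps and weights.* Condition on $\lambda_{j+1},\dots,\lambda_N$ and on the ratios $r_i=\lambda_i/\lambda_j$ for $i\leq j$. The density of $y=\lambda_j$ on $(0,\lambda_{j+1})$ is proportional to

$$
y^{\beta j(j+a)/2-1}\prod_{i\leq j<l}(\lambda_l-r_iy)^\beta\,\exp\Big(-\frac{\beta N}2\sum_{i\leq j}V(r_iy)\Big).
$$

The middle factor decreases in $y$. Suppose that $\lambda_{j+1}\leq L$ and $\zeta_{j+1}\lesssim j$, as we may by (6). The density of $\log y$ then has logarithmic derivative at most $O(j^2)$.

A probability density on a left half-line whose logarithmic derivative is at most $\Lambda$ is itself at most $\Lambda$. Hence the event $\log(\lambda_{j+1}/\lambda_j)\leq\delta j^{-4}$ has conditional probability $O(\delta j^{-2})$, which is summable. Since $\zeta_1$ has a positive limit, the gap bound in (7) follows.

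The bounds on the Gamma weights follow from a union bound when $A>2/\beta$. This completes case (II).

*Independent entries.* In case (I), $\rho$ is the semicircle density, so $u(s)=\sqrt s$ as computed above. The weights are independent $\chi^2_1$ variables, independent of the spectrum. We use three known results, each holding with probability tending to one.

1. For every $\epsilon>0$, the discrepancy in (6) is at most $N^\epsilon$ for all $\zeta$, and $\lambda_N\leq5$. This is rigidity down to the origin [22, Theorem 2.7(iii)] together with rigidity of the upper part of the spectrum [23, Theorem 2.10].

2. Consecutive singular values of $C$ differ by at least $N^{-3}$ [24, Corollary 1.7].

3. For some $c>0$, $C$ can be coupled to a real Gaussian matrix of size $\tilde N\geq N^c$, with microscopic levels $\tilde\zeta_j$, so that $\max_{j\leq\tilde N}|\zeta_j^{-2}-\tilde\zeta_j^{-2}|\leq N^{-c}$.

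The third is the construction of Tao and Vu [8, Section 3]. Their Lemma 3.1, Proposition 3.2 and Lemma 3.3, with Weyl's inequality, give this approximation by an $\tilde N\times\tilde N$ projected matrix. Their Propositions 3.4 and 3.5, with Strassen's theorem, couple that matrix to a Gaussian one with polynomially small error.

The coupling gives (i). The Gaussian matrix is regular by case (II), with exponents $\alpha$ and $A$. Take $\delta<c/(A+4)$. For $j\leq N^\delta$ we have

$$
|\zeta_j-\tilde\zeta_j|\lesssim j^3N^{-c}=o(j^{-A}).
$$

This transfers the gap bound for these $j$. It also transfers (6) for $\zeta\leq N^{\delta/2}$, where the deterministic count is $2\zeta/\pi+O(1)$ for both sizes.

For larger $\zeta$, the first result with $\epsilon=\alpha\delta/2$ gives (6). For larger $j$, the second gives $\zeta_j-\zeta_{j-1}\geq N^{-2}\geq j^{-2/\delta}$. The ensemble is therefore regular, and Theorem 2 is proved.

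&nbsp;

We now read off the behaviour of the solvers, in exact arithmetic and with zero initial guess. MINRES for $Hv=b$ and LSQR for $Cv=b$ both minimise the residual $r_n=p(H)b$ over polynomials of degree at most $n$ with $p(0)=1$. Conjugate gradients for $Hv=b$ minimises the energy norm of the error over the same class. Hence

$$
\|r_n\|^2=\min_p\int p^2\,d\omega=\frac1{M_{n+1}},\qquad
\|v-v_n\|_H^2=\min_p\int\frac{p^2}\lambda\,d\omega=N^2(S_N-S_n). \tag{23}
$$

The first identity is the Christoffel formula. In the second, the minimiser is $P_n$ and the minimum equals $\int P_n\,d\omega/\lambda$, whose increments are given by (2).

**Corollary.** *Take an ensemble of Theorem 2, or any ensemble satisfying the hypotheses and condition (i) of Theorem 1. Fix $\varepsilon>0$, and let $T$ be the first step at which $\|r_n\|\leq\varepsilon$. Then, in law,*

$$
\frac{u(1-T/N)}{u(1)}\longrightarrow e^{-\tau_\varepsilon/2},\qquad\text{where }\ \mathsf M(\tau_\varepsilon)=\varepsilon^{-2}. \tag{24}
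$$

*For $\varepsilon<1$, the same holds for the first step at which $\|v-v_n\|_H\leq\varepsilon\|v\|_H$, with $\tau_\varepsilon$ defined by $\mathsf S(\tau_\varepsilon)=(1-\varepsilon^2)\,\mathsf S(\infty)$.*

*Proof.* If $\tau'<\tau_\varepsilon<\tau''$, then (14) and (23) eventually place $T$ between $n(\tau')$ and $n(\tau'')$. Now apply (18). ∎

In case (I), the skew-product representation of a planar Brownian motion $\mathcal Z$ started at $1$ puts the first law in closed form:

$$
\frac TN\longrightarrow1-\exp\Big(-\int_0^{1/\varepsilon^2}\frac{dr}{|\mathcal Z_r|^2}\Big). \tag{25}
$$

For a nonconvex example, take $V=g_1\lambda+g_2\lambda^2/2$ with $g_1<0$ and $s_*=g_1^2/(4g_2)<1$. For $s\leq s_*$, the measure $\mu_s$ is a semicircle centred at the minimum of $V$, so $u(s)=0$ by (10). Every fixed tolerance is then reached before step $(1-s_*)N$, with probability tending to one.

So far nothing has been required of the individual coefficients, which may oscillate when there are several cuts. With one cut, the relation $ds=2\sqrt q\,du$ of ref. [1] forces them to converge at most steps.

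**Theorem 3.** *Take an ensemble of Theorem 2. Suppose that for $s$ in an interval $[s_1,s_2]\subset(0,1]$ we have $u(s)>0$ and $\operatorname{supp}\mu_s=[0,4q(s)]$, with $q$ continuous. Then, jointly in law with (8), and in Lebesgue measure as functions of $t=1-s$ on this interval,*

$$
q_{\lfloor tN\rfloor}\to q(s),\qquad
\frac{h_{\lfloor tN\rfloor}}N\to u(s)\sqrt{q(s)}\,\exp\Big(-a\tau(t)+\frac{2B_{\tau(t)}}{\sqrt\beta}\Big). \tag{26}
$$

*In case (I) the hypothesis holds on every such interval, with $q(s)=s$.*

*Proof.* By the theorem of Buyarov and Rakhmanov [25], $\mu_s$ is the integral over $r\in(0,s)$ of the unweighted equilibrium probability measure of $\operatorname{supp}\mu_r$. On $[0,4q]$ that measure is the arcsine law. Hence

$$
\frac d{ds}\int\log\lambda\,d\mu_s=\log q(s),\qquad u'(s)=\frac1{2\sqrt{q(s)}}.
$$

Let $\ell(t)$ and $m(t)$ be the derivatives of $u_1^2\mathsf S(\tau(t))$ and $\mathsf M(\tau(t))$. They are positive and continuous. Since $\tau'=1/(u\sqrt q)$, their product is $1/q(s)$.

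Put $x_n=N\ell_n/\ell(n/N)$ and $y_n=Nm_n/m(n/N)$. By (8), both have average tending to one over the steps in question. We have $x_ny_n=q(1-n/N)/q_n$, so by Lemma 1 the average of $\log(x_ny_n)$ tends to zero. Therefore the average of the nonnegative quantity

$$
(x_n-1-\log x_n)+(y_n-1-\log y_n)
$$

tends to zero. Thus $x_n\to1$ and $y_n\to1$ in measure, which is (26). The last assertion follows from (19) with $V'=1$. ∎

The residual of conjugate gradients is $P_n(H)b$, and its squared norm is $h_n$. Eq. (26) thus says that its logarithm follows a time-changed Brownian motion with drift.

&nbsp;

To summarise, for regular ensembles with a continuous clock, universality of the lowest levels and their weights is equivalent to universality of the summed recursion over its whole length. Both hold for the independent-entry matrices (I), and for all the polynomial models (II) with $\rho(0)>0$. The levels depend on the ensemble through the number $u(1)=\pi\rho(0)$, and the recursion through the function $u$.

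The convergence in (26) is in measure only. It does not settle the stopping rule based on the Euclidean residual of conjugate gradients, and we make no claim about floating-point arithmetic.
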